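# LINKED POSITIONS, PRINCIPAL FRAMES, AND EXACT INVERSE RESOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given clauses $C$ and $C_1$, absorption looks for a clause which resolves with $C_1$ to give $C$. Nienhuys-Cheng and Flach describe the generality order on the solutions by term partitions. They assume that $C_1$ is a unit clause, they fix a substitution on $C_1$, and they allow the resolvent to be more general than $C$. Reading clauses as sequences of literals, as they do, we remove these three restrictions. We describe the order on all absorptions at once, and we replace the sufficient condition of their incomparability theorem by a necessary and sufficient one. Our main result concerns *exact* absorptions, whose resolvent is $C$ itself. Over a finite signature, and for any bound on the size of the unified literal, these can be listed without repetition, specific clauses first, with a delay polynomial in the input size and the bound. Unless P = NP, such a delay is impossible if the size of the absorption is bounded instead, or if two examples must be explained at once. For a unit clause $C_1$ we also determine when there are finitely many most general exact absorptions, and we obtain quasi-polynomial delay when clauses are sets.

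**Keywords** Inverse resolution, absorption, term partition, unification, polynomial delay.

## 1. Introduction

Muggleton and Buntine (1988) proposed to learn clauses by running resolution backwards. Their absorption operator receives a clause $C$ and a unit clause $C_1$, and should return a clause $X$ such that $C$ is the resolvent of $C_1$ and $X$. Nienhuys-Cheng and Flach (1991) showed that it misses solutions and also returns non-solutions. Their own algorithm, which we call NF-absorption, picks a substitution $\theta_1$ and generalizes $C\vee{\sim}C_1\theta_1$ by a term partition. They proved that, for a fixed $\theta_1$, an order on the partitions agrees with generality (their theorems 4 and 5). They also proved (their theorem 6) that $X$ cannot generalize a clause built on a different $\theta_1$, provided that its partition satisfies

W: *every block which meets ${\sim}C_1\theta_1$ also meets $C$.*

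NF-absorption is sound in a relaxed sense: the resolvent is $C$ or something more general. Three examples show what remains to be done.

(*i*) Let $C=Q(x,\ldots,x)$ with $n$ arguments, and $C_1=P(a)$. NF-absorption produces at least $2^n$ clauses, but only $C\vee{\sim}P(a)$ and $C\vee{\sim}P(z)$ have resolvent $C$. So filtering its output can take exponential time per solution.

(*ii*) Let $C=Q(a)$ and $C_1=P(y)$. The clause $Q(a)\vee{\sim}P(v)$, built on $\{y/b\}$, is more general than $Q(a)\vee{\sim}P(f(u))$, built on $\{y/f(a)\}$. So the orders for different $\theta_1$ are not separate. Moreover, both clauses are produced again for infinitely many other $\theta_1$.

(*iii*) Let $C=Q(a)$, $C_1=P(x,x,y,y)$ and $X=Q(u)\vee{\sim}P(u,v,v,w)$. The blocks of $v$ and $w$ violate W. Still, $X$ and its instances can only be built on $\{x/a,y/a\}$. So W is not necessary.

This leads to two questions.

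- How are absorptions ordered when $\theta_1$ varies, and precisely when does a clause determine its $\theta_1$?
- Can the clauses whose resolvent is exactly $C$ be generated efficiently, each of them once?

In section 2 we introduce a graph on positions from which the result of a unification can be read off. In section 3 we use it to answer the first question for an arbitrary clause $C_1$ (theorems 1 and 2).

Section 4 answers the second question. There may be infinitely many solutions, so we fix a finite signature and bound the size of the unified literal. Theorem 4, the main result, then gives a strictly sound and complete algorithm without repetitions and with polynomial delay. For unit clauses $C_1$, theorem 5 treats clauses as sets, and theorems 6 and 7 show which further improvements are impossible or NP-hard.

Except in section 4.3, clauses are sequences of literals. Generality always means instantiation, as in the paper we extend, and not θ-subsumption.

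## 2. Frames and linked positions

A *clause* is a finite sequence of literals, written as a disjunction, and ${\sim}L$ is the complement of the literal $L$. Constants and function symbols come from a set $\Sigma$. The *size* $|X|$ of a term, literal or clause counts the occurrences of predicates, function symbols, constants and variables.

### 2.1 Positions and term partitions

The $i$-th literal of a clause is found at $\langle i\rangle$, and the $j$-th argument of what is found at $p$ is found at $pj$. By a *position* we mean a place where a term is found, and $X|p$ is that term. A *leaf* is the position of a variable or a constant.

We write $X\ge Y$ if $X\tau=Y$ for some substitution $\tau$. In that case $\tau$ is unique on the variables of $X$, and every position of $X$ is a position of $Y$. If $X\ge Y\ge X$, the clauses are *variants*, and we count them as one. We write $X>Y$ if $X\ge Y$ and they are not variants. A clause has finitely many generalizations.

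An *elementary substitution* either identifies two variables of a clause, or replaces a variable by $f(w_1,\ldots,w_n)$, where $n\ge0$ and the $w_i$ are fresh and distinct. We have $X\ge Y$ iff a sequence of elementary substitutions turns $X$ into a variant of $Y$ (Reynolds, 1970).

Let $X\ge Y$. The positions of one variable of $X$ form a *block*, and these blocks form the *term partition* of $Y$ which *induces* $X$. For term partitions, $\Pi\ge\Omega$ means:

1) every position of $\Omega$ has a position of $\Pi$ as a prefix;
2) if $p,p'$ lie in one block of $\Pi$ and $pr$ lies in a block of $\Omega$, then $p'r$ lies in that block too.

Theorems 4 and 5 of Nienhuys-Cheng and Flach state that if $\Pi$ and $\Omega$ are term partitions of the same clause, inducing $X$ and $X'$, then $\Pi\ge\Omega$ iff $X\ge X'$. Conditions 1 and 2 mention only positions, so they also make sense for partitions of different clauses.

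### 2.2 Absorptions and frames

Throughout, $C_1=R\vee K$, where $K$ is the literal resolved upon, and $C=U\vee V$, where $U$ has as many literals as $R$. If $C_1$ is a unit clause, then $R$ and $U$ are empty. The variables of $C_1$ occur in none of the clauses with which it is resolved, nor in $C$.

Let $X=D\vee{\sim}L$. If $K$ and $L$ have a most general unifier (mgu) $\sigma$, then the *resolvent* of $X$ is $R\sigma\vee D\sigma$. We also put
$$G(X)=R\sigma\vee D\sigma\vee K\sigma .$$
If $X\ge Y$ and $Y$ has a resolvent, then a unifier for $Y$ yields one for $X$, so $G(X)\ge G(Y)$. We refer to this as *monotonicity*.

**Definition.** $X$ is an *absorption* if its resolvent is $\ge C$. It is *exact* if its resolvent is a variant of $C$. A *frame* is a clause $F=U\vee V\vee M$ with $C_1\ge U\vee M$. Its *base* is $B=V\vee{\sim}M$, and $X$ is *built on* $F$ if $X\ge B$. The variables of $F$ which do not occur in $C$ are *new*.

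Frames correspond one-to-one to the substitutions $\theta_1$ on the variables of $C_1$ with $R\theta_1=U$, by $M=K\theta_1$. For a unit clause the base is $C\vee{\sim}C_1\theta_1$. A substitution which turns one frame into another fixes the variables of $C$.

If $X$ is built on $F$, then $G(X)\ge F$, so $X$ is an absorption. Conversely, if $\lambda$ maps the resolvent of $X$ to $C$, then $X$ is built on the frame $G(X)\lambda$. So for a unit clause the absorptions are precisely the outputs of NF-absorption.

### 2.3 Links

Consider example (*iii*), with the frame $Q(a)\vee P(a,a,a,a)$. The variable $u$ ties the argument of $Q$ to the first argument of $P$. Then $x$ ties the first argument to the second, $v$ the second to the third, and $y$ the third to the fourth. The following definition describes such chains.

**Definition.** An *overlay* of a clause $F$ is a finite family of clauses $X_j$, each placed on a subsequence of the literals of $F$ which it generalizes, such that every literal of $F$ is used. We regard the positions of $X_j$ as positions of $F$.

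- A position is *written* if some $X_j$ has a non-variable term there.
- If some $X_j$ has the same variable at $p$ and $q$, and $pr$ is a position of $F$ ($r$ may be empty), then $pr$ and $qr$ are *joined*.
- Two positions are *linked* if they are equal or connected by a chain of joins.
- A position is *solid* if it is linked to a written position.

A clause $H$ with as many literals as $F$ *fits* the overlay if every $X_j$ generalizes the corresponding subsequence of $H$.

Linked positions carry the same term in $F$. If this term is compound and $p,q$ are linked, then so are $pi$ and $qi$.

**Lemma 1.** Let an overlay of $F$ be given.

a) If $H$ fits, $p$ and $q$ are linked, and $p$ is a position of $H$, then $q$ is a position of $H$ and $H|p=H|q$.

b) There is a fitting clause $G$ which generalizes all fitting clauses. Its non-variable positions are the solid positions of $F$. Two of its variable positions carry the same variable iff they are linked.

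*Proof.* If $X_j$ has the same variable at $p$ and $q$, then $H|p=H|q$. This gives (a) for joined positions, and hence for linked ones.

For (b), take a variable $z_{[p]}$ for every class $[p]$ of linked positions. Define $g(p)=f(g(p1),\ldots,g(pn))$ if $p$ is solid and $F|p$ begins with the $n$-ary symbol $f$, where $n\ge0$. Otherwise define $g(p)=z_{[p]}$. By induction on the size of $F|p$, linked positions have the same image under $g$. Let $G$ result from $F$ by putting $g(p)$ at every argument position $p$ of every literal.

Substitute $g(p)$ for the variable which $X_j$ has at $p$. This is well defined, because the occurrences of one variable are joined. It maps $X_j$ onto its part of $G$, because the non-variable positions of $X_j$ are solid. So $G$ fits.

Let $H$ fit. It has the same predicates and signs as $F$, and the same symbol at every written position. By (a) it has the same symbol at every solid position. For $H=G$ this shows that all solid positions occur in $G$, which proves the description of $G$. Finally, a variable position $p$ of $G$ is an argument of a literal or of a solid position, so it is a position of $H$. By (a), the substitution $z_{[p]}\mapsto H|p$ is well defined, and it maps $G$ onto $H$. ∎

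**Definition.** An overlay *spans* $F$ if every non-variable position of $F$ is solid, and any two occurrences of the same variable in $F$ are linked.

By lemma 1, an overlay spans $F$ iff $G$ is a variant of $F$. Spanning is a connectivity property of a graph with at most $|F|$ vertices, so it can be tested in polynomial time.

For $X=D\vee{\sim}L$ built on $F$ we use two overlays. The overlay $\{C_1,X\}$ places $C_1$ on $U\vee M$ and $D\vee L$ on $V\vee M$. Its fitting clauses are the clauses $R\delta\vee D\delta\vee K\delta$ where $\delta$ unifies $K$ and $L$, so the most general one is $G(X)$. The overlay $\{C_1,X,C\}$ also places $C$ on $U\vee V$. We call its most general fitting clause $G^+(X)$. Neither clause depends on $F$.

## 3. Comparison of absorptions

In example (*ii*), the clause $Q(a)\vee{\sim}P(f(u))$ is built on all frames $Q(a)\vee P(f(t))$. One of them, $Q(a)\vee P(f(z))$, generalizes the others. If we always choose such a frame, the order theorem extends to all absorptions together.

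**Definition.** A *pair* $(F,\Pi)$ consists of a frame and a term partition of its base. If $\Pi$ induces $X$ and $\{C_1,X,C\}$ spans $F$, the pair is *principal*. We write $(F,\Pi)\ge(F',\Pi')$ if $F\ge F'$ and $\Pi\ge\Pi'$.

**Theorem 1.** Every absorption $X$ is induced by exactly one principal pair $(F,\Pi)$, up to the names of new variables. It is built on a frame $F'$ iff $F\ge F'$. If $X'$ is induced by any pair $(F',\Pi')$, then
$$X\ge X'\quad\text{iff}\quad(F,\Pi)\ge(F',\Pi').$$
In particular, the ordered set of all absorptions is isomorphic to the ordered set of principal pairs.

*Proof.* $X$ is built on some frame, and $G^+(X)$ generalizes that frame. So the part of $G^+(X)$ on which $C$ is placed is both a generalization and an instance of $C$. After renaming, $G^+(X)$ is therefore a frame $F$.

A frame fits $\{C_1,X,C\}$ iff $X$ is built on it, and the fitting clauses are the instances of $G^+(X)$. So $X$ is built on $F'$ iff $F\ge F'$. The overlay spans such an $F'$ iff $F'$ is a variant of $F$, and $\Pi$ is determined by $X$. This proves the first two statements.

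If $X\ge X'$, then $X$ is built on $F'$, so $F\ge F'$. Thus we may assume $F\ge F'$ in both directions of the last statement. Then $\Pi$ and $\Pi'$ are term partitions of the base of $F'$ which induce $X$ and $X'$, and the theorems quoted in section 2.1 apply. ∎

We call $F$ the *principal frame* of $X$. Next we determine precisely when the conclusion of the incomparability theorem holds.

**Theorem 2.** Let $X$ be built on $F=C\vee M$. The following are equivalent.

1) Whenever $X\ge X'$ and $X'$ is built on $F'$, we have $F'=F$.
2) In the overlay $\{C_1,X\}$, every leaf of $M$ is linked to a written position or to a position of $C$.

*Proof.* If $X\ge X'$ and $X'$ is built on $F'$, then so is $X$. Hence 1 says that $X$ is built on $F$ only. By theorem 1 this holds iff the principal frame $F^*$ of $X$ has no new variables.

Assume 2, and suppose that $F^*|p$ is a new variable. Choose a leaf $q$ of $F$ with prefix $p$. It is linked to a position $q'$ which is written or lies in $C$. So $q'$ is a position of $F^*$, and $F^*|q'$ is not a new variable. By lemma 1(a), $q$ is a position of $F^*$ and $F^*|q=F^*|q'$. Since $p$ is a leaf of $F^*$, we have $q=p$, a contradiction.

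Conversely, let $F^*$ have no new variables. Then $F=F^*$, so $\{C_1,X,C\}$ spans $F$, and every variable of $F$ occurs in $C$. In this overlay every leaf of $M$ therefore starts a chain of joins which reaches $C$, or reaches a position written by $C_1$ or $X$. Stop the chain at the first such position. The joins contributed by $C$ have both ends in $C$, so the shortened chain uses none of them. ∎

Condition W implies condition 2. Indeed, a leaf of $M$ is either written by $X$, or has the form $pr$ with $p$ in a block. By W that block contains a position $p'$ of $C$, and $pr$ is joined to $p'r$. So theorem 6 of Nienhuys-Cheng and Flach needs only chains of length at most one, whereas example (*iii*) uses a chain of length four.

## 4. Exact absorption

In this section $\Sigma$ is finite and contains the constants and function symbols of $C$ and $C_1$. The *delay* of a listing algorithm is the longest time it spends before its first output, between two outputs, or after its last output. If there is no output, it is the running time.

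### 4.1 Exact absorptions on one frame

Let $\mathrm{Ex}(F)$ be the set of clauses $X$ built on $F$ for which the smaller overlay $\{C_1,X\}$ already spans $F$. A variable of $C_1$ is *local* if it does not occur in $K$.

**Theorem 3.** Let $F=U\vee V\vee M$ be a frame, with base $B$ and substitution $\theta_1$.

a) $\mathrm{Ex}(F)$ is the set of exact absorptions with principal frame $F$.

b) If $X\in\mathrm{Ex}(F)$ and $X\ge Y\ge B$, then $Y\in\mathrm{Ex}(F)$.

c) $\mathrm{Ex}(F)$ is non-empty iff it contains $B$. This holds iff $\theta_1$ maps the local variables to distinct variables which do not occur in $V\vee M$.

*Proof.* If $X$ is exact, then $G(X)$ fits the larger overlay, so $G(X)$ and $G^+(X)$ are variants. Also, $X\in\mathrm{Ex}(F)$ iff $G(X)$ is a variant of $F$, and in that case $X$ is exact. This gives (a). Part (b) follows from $G(X)\ge G(Y)\ge F$, and it implies the first claim of (c).

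The restriction $\theta$ of $\theta_1$ to the variables of $K$ is an mgu of $K$ and $M$. So $G(B)=R\theta\vee V\vee M$. Its variables are the local ones and those of $V\vee M$. We obtain $F$ from it by applying $\theta_1$ to the local variables, and this is a renaming precisely under the stated condition. ∎

By (a), the sets $\mathrm{Ex}(F)$ partition the exact absorptions. The principal frame of an exact absorption has size $|C|+|K\sigma|$, so bounding it means bounding the unified literal.

### 4.2 A listing algorithm

It is tempting to climb from $B$ through minimal generalizations. But in example (*i*) there are exponentially many of these, and theorem 7 will show that it is in general NP-hard to decide whether an exact absorption has an exact proper generalization. We therefore also move sideways, one occurrence at a time.

For example, let $C=Q(x,x)$, $C_1=P(y,y)$ and $X=Q(u,v)\vee{\sim}P(u,v)$. Changing the second $v$ into $u$ destroys exactness. Changing the first gives $Q(u,u)\vee{\sim}P(u,v)$, which is exact, although it is incomparable with $X$. After that the other $v$ can be changed, and we have reached the base. We show that a suitable occurrence always exists.

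**Definition.** Let $X\tau=B$. The *value* of a variable $w$ of $X$ is $w\tau$. We call $X$ *full* if no value is compound, so that $X$ and $B$ have the same positions. For a variable $x$ of $B$, let $r_x$ be its first occurrence in $B$. For a full $X$, the *standard symbol* of a leaf $p$ is $B|p$ if this is a constant, and $X|r_x$ if $B|p=x$. The leaf is *settled* if $X$ has its standard symbol there. To *settle* $p$ is to put the standard symbol at $p$.

Settling an unsettled leaf gives a full generalization of $B$ and does not change the status of any other leaf. If all leaves are settled, then $X$ is a variant of $B$.

**Lemma 2.** Let $X\in\mathrm{Ex}(F)$ be full and not a variant of $B$. Then some unsettled leaf can be settled so that the result lies in $\mathrm{Ex}(F)$.

*Proof.* Let $w$ be the variable at some unsettled leaf, let $\ell$ be its value, and let $S$ be its set of occurrences. All of them are unsettled. Since $X$ is full, it joins only leaves. Hence settling a member of $S$ changes joins and written positions only among the leaves of $F$ which carry $\ell$.

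Consider the graph on these leaves whose edges are the joins. If $\ell$ is a constant, let $T$ be the set of written vertices. If $\ell$ is a variable, let $T=\{r_\ell\}$. For these leaves, spanning means that every vertex is connected to $T$.

Take a shortest path from $S$ to $T$, possibly of length zero, and let $o\in S$ be its first vertex. It contains no other member of $S$, so it needs no join made by $w$. If $S=\{o\}$, let $p=o$. Otherwise let $p$ be any other member of $S$. Now settle $p$. The only edges which can disappear are joins made by $w$ at $p$, and $T$ does not shrink.

Afterwards $p$ is written or joined to $r_\ell$. If $S\ne\{o\}$, the remaining members of $S$ are still joined to $o$, and the path from $o$ to $T$ survives. So all of $S$ is connected to $T$. Every other vertex had a path to $T$, and this path survives up to its first vertex in $S\cup T$. Hence the new overlay spans $F$. ∎

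**Definition.** Let $X\in\mathrm{Ex}(F)$ not be a variant of $B$. Its *parent* is defined as follows.

1) If $X$ is not full, take the leftmost variable $w$ with a compound value $f(t_1,\ldots,t_n)$. *Expand* it, that is, substitute $f(w_1,\ldots,w_n)$ for $w$, with fresh distinct $w_i$.
2) If $X$ is full, settle the leftmost unsettled leaf for which the result lies in $\mathrm{Ex}(F)$.

The parent lies in $\mathrm{Ex}(F)$, by theorem 3(b) in the first case and by lemma 2 in the second. We call $X$ a *child* of its parent.

Let $\omega(X)$ be the sum of the sizes of the values of the distinct variables of $X$. Let $\nu(X)$ be the number of unsettled leaves if $X$ is full, and $0$ otherwise. Both are at most $|B|$. The *key* of $X$ is $(\omega(X),\nu(X))$, and keys are ordered lexicographically.

We need two operations for finding children. A *contraction* replaces all occurrences of a term $f(w_1,\ldots,w_n)$, whose $n\ge1$ arguments are variables, by one fresh variable. A *leaf change* puts a variable of the clause, or a fresh variable, at one leaf.

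**Lemma 3.** In $\mathrm{Ex}(F)$ the following hold.

a) A parent has a smaller key than its child, and every clause leads to $B$ in at most $2|B|$ parent steps.

b) If $X>Y$, then $X$ has a larger key than $Y$.

c) Every child of $Y$ arises from $Y$ by one contraction or one leaf change. The children of $Y$ can be computed in time polynomial in $|F|$.

*Proof.* An expansion lowers $\omega$ by one. Settling keeps a clause full, introduces no variable, and lowers $\nu$ by one. This proves (a).

For (b), let $Y=X\rho$ and $Y\tau=B$. Then $\omega(X)$ is the number of non-variable symbols in the terms $w\rho$, plus the sum of $|v\tau|$ over all variable occurrences $v$ in these terms. Every variable of $Y$ occurs there. So $\omega(X)\ge\omega(Y)$, with equality only if the $w\rho$ are distinct variables.

For (c), an expansion is undone by a contraction, and settling is undone by a leaf change. There are $O(|B|^2)$ such operations on $Y$. For each result we test whether it generalizes $B$, whether its overlay spans $F$, and whether its parent is a variant of $Y$. The last test needs at most $|B|$ further spanning tests. Finally we remove duplicates. ∎

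**Lemma 4.** The frames $F$ with $|F|\le k$ and $\mathrm{Ex}(F)\ne\emptyset$ can be listed, each once up to variants, with delay and space polynomial in $|C|+|C_1|+|\Sigma|+k$. If $F>F'$ are two of them, $F'$ is listed first.

*Proof.* The equation $R\theta_1=U$ fixes $\theta_1$ on the variables of $R$. If it has no solution, there are no frames. Call the other variables of $K$ *free*. If the condition of theorem 3(c) fails when the free variables are mapped to distinct new variables, then it always fails. Otherwise it holds iff the images of the free variables avoid the images of the local variables.

We write $M$ from left to right by backtracking, and name new variables $z_1,z_2,\ldots$ in order of appearance. A choice arises only inside the image of the first occurrence of a free variable. We may choose a symbol of $\Sigma$, a permitted variable of $C$, a new variable used before, or the next unused $z_i$. The last option is tried last. We skip a choice if the size exceeds $k$ even when all open places are filled with variables. The search tree then has depth at most $k$, polynomial branching and no dead ends, which gives the bounds.

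Let $F>F'=F\gamma$, and consider the first symbol at which they differ. The substitution $\gamma$ fixes all variables which occur earlier. So $F$ must have the first occurrence of a new variable there. This is the last option, hence $F'$ comes first. ∎

**Algorithm.** *A deterministic algorithm for exact absorption.*

Input: clauses $C=U\vee V$ and $C_1=R\vee K$, a finite $\Sigma$, and a bound $k$.

Output: the exact absorptions whose principal frame has size at most $k$.

For each frame listed by lemma 4:

1. Put its base into an empty queue.
2. While the queue is not empty, remove a clause with least key, output it, and insert its children.

**Theorem 4.** Let $C$ and $C_1$ be arbitrary clauses, read as sequences, over a finite $\Sigma$. The algorithm outputs all exact absorptions whose principal frame has size at most $k$, and nothing else. Each appears once up to variants, and if $X>Y$ are two of them, $Y$ appears first. The delay is polynomial in $|C|+|C_1|+|\Sigma|+k$. If the order of the output is left free, the space can be made polynomial as well.

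*Proof.* By theorem 3(a), the required set is the disjoint union of the sets $\mathrm{Ex}(F)$ over the listed frames. By theorem 3(c) and lemma 3(a), the parent relation makes each of them a tree with root $B$. So every required clause is output exactly once.

Children have larger keys than their parents, so within one frame the keys leave the queue in non-decreasing order. Let $X>Y$. If they have the same principal frame, $Y$ comes first by lemma 3(b). Otherwise the principal frame of $X$ is strictly more general than that of $Y$ by theorem 1, and $Y$ comes first by lemma 4.

Between two outputs we compute one set of children and at most one frame. The queue is kept as one list for each of the at most $(k+1)^2$ keys. So the delay is polynomial.

For polynomial space, traverse each tree depth first instead. Its depth is at most $2k$, so the stack is of polynomial size, and at most $2k$ backtracking steps separate two outputs. ∎

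### 4.3 Clauses as sets

If clauses are sets, resolution can merge literals, and clauses which differ only in the order of their literals should be listed once. Let $C_1=K$ be a unit clause and let $C$ be a finite set of literals. A *set solution* is a pair $(D,L)$, with $D$ a finite set of literals, such that $K$ and $L$ have an mgu $\sigma$ and the set $D\sigma$ is a renaming of $C$. Its *frame size* is $|L\sigma|+\sum_{d\in D}|d\sigma|$. Set solutions which differ by a renaming count as one.

We use the theorem of Babai (2019) that a canonical form of a graph with $n$ vertices can be computed in time $2^{(\log n)^{O(1)}}$.

**Theorem 5.** For a unit clause $C_1$, the set solutions of frame size at most $k$ can be listed without repetition with delay $2^{(\log N)^{O(1)}}$, where $N=|C|+|C_1|+|\Sigma|+k$. If they can be so listed with polynomial delay, then graph isomorphism is decidable in polynomial time.

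*Proof.* We may assume $k\ge|C|+|K|$, since otherwise there are no such solutions. A *move* is a contraction, a leaf change, an elementary substitution, or the addition to $D$ of a copy of one of its literals with one leaf changed. We claim that every solution $(D,L)$ of frame size at most $k$ can be reached from $(C,K)$ by moves through such solutions. Here $K$ is taken with fresh variables. We use induction on the number of literals of $D$.

Order $D$. Then $D\vee{\sim}L$ is an exact absorption for the sequence $D\sigma$, which after renaming lists the literals of $C$, possibly with repetitions. Follow its parents until two literals of the $D$-part become equal, or until the base is reached. Read as sets, all these clauses are solutions of frame size at most $k$. A step which creates no repetition is undone by a move, by lemma 3(c).

An expansion keeps distinct literals distinct. So a step which creates a repetition settles a leaf, and it is undone by adding a changed copy of a literal. The resulting set has fewer literals, and the induction hypothesis applies to it.

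If no repetition arises, we reach $(C,M)$ with $K\ge M$. Elementary substitutions lead from $C\vee{\sim}K$ to $C\vee{\sim}M$. Every clause $D'\vee{\sim}L'$ on the way satisfies $C\ge D'\ge C$ and $K\ge L'\ge M$. So it is a solution of frame size at most $k$, and the claim follows.

We now search from $(C,K)$, output each solution when it leaves the queue, and store the canonical forms of all solutions met in a balanced search tree. For this purpose a clause is encoded in the usual way as a graph, made of its labelled syntax trees with one common vertex for each variable. A solution allows polynomially many moves. For each result we compute the mgu in shared form (Paterson & Wegman, 1978), check the frame size, and compare the canonical forms of $D\sigma$ and $C$. Babai's theorem gives the stated delay.

For the converse, let $\Gamma$ be a graph without isolated vertices. Let $C$ contain $E(x_u,x_v)$ and $E(x_v,x_u)$ for every edge $uv$, and take $K=P(y)$, $\Sigma=\emptyset$ and $k=|C|+2$. The solutions are $(C,P(z))$ and the pairs $(C,P(x_v))$. Their number is $1+o(\Gamma)$, where $o(\Gamma)$ counts the vertex orbits of the automorphism group. So polynomial delay computes $o(\Gamma)$ in polynomial time. Two connected graphs $\Gamma,\Gamma'$ are isomorphic iff their disjoint union has fewer than $o(\Gamma)+o(\Gamma')$ orbits, and graph isomorphism reduces to the connected case. ∎

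### 4.4 Most general and smallest exact absorptions

We return to sequences, and $C_1=K$ remains a unit clause. An exact absorption is *most general* if no proper generalization of it is exact. Every exact absorption is an instance of a most general one. We call $K$ *linear* if no variable occurs twice in it.

For linear $K$, unification is easy to describe. The equation $K=L$ decomposes into equations $y=L|p$, with $y$ a variable of $K$, and $w=K|p$, with $w$ a variable of $L$ and $K|p$ not a variable. In the second case we call $p$ an *active* occurrence of $w$. Each variable of $K$ appears in at most one equation. So we can choose the mgu $\sigma$ as follows.

(†) For a variable $w$ of $D\vee{\sim}L$, the term $w\sigma$ is the most general common instance of the terms $K|p$ at its active occurrences, or $w$ if there are none. Distinct variables have images without common variables.

Linear terms without common variables unify by superposition, so $|w\sigma|\le|K|$.

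**Theorem 6.** For a unit clause $C_1=K$ and a finite $\Sigma$, there are finitely many most general exact absorptions iff at least one of the following holds:

1) $K$ is linear;
2) all arguments of the literals of $C$ are variables, and no variable occurs twice in $C$;
3) $\Sigma$ contains only constants.

In case 1 they all appear in the output of the algorithm for $k=|C|+|K|^2$.

*Proof.* Let $K$ be linear and let $D\vee{\sim}L$ be most general. Suppose that $L$ has a non-variable term where $K$ has a variable. By (†), replacing this term by a fresh variable preserves exactness, which is impossible. So every position of $L$ is a position of $K$, and $|L\sigma|\le|K|^2$. This gives the bound, and hence finiteness. In case 2, let $L$ have fresh distinct variables as arguments. Then $C\vee{\sim}L$ is exact and generalizes every absorption. In case 3 there are only finitely many absorptions.

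Now let all three conditions fail. Then $K$ has the same variable at two positions $p_1,p_2$. Some argument $t$ of a literal of $C$ can be replaced by a fresh variable $u$ so that the result $D$ satisfies $D>C$. And $\Sigma$ contains a symbol $g$ of positive arity. Write $g^n(s)$ for $s$ nested $n$ times in the first argument of $g$, with fresh variables in all other arguments.

Let $L_n$ result from $K$ by putting $g^n(u)$ at $p_1$, $g^n(t)$ at $p_2$, and fresh distinct variables at the other variable positions. An mgu of $K$ and $L_n$ maps $u$ to $t$ and fixes the other variables of $D$. So $X_n=D\vee{\sim}L_n$ is exact.

Let $X\ge X_n$ and $|X|\le n$. Then $X$ has a variable $v$ at a proper prefix of the position of $u$ in $L_n$. There $X_n$ has a compound term containing $u$. The only other occurrence of $u$ is an argument of a literal, so this term occurs once in $X_n$, and $v$ occurs once in $X$. Hence $X$ also generalizes the clause obtained from $X_n$ by replacing the $u$ in $L_n$ by a fresh variable. That clause has resolvent $D>C$, so by monotonicity $X$ is not exact. Thus the most general exact absorptions above $X_n$ have size greater than $n$, for every $n$. ∎

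The last theorem marks the limits of theorem 4. The signature is part of the input.

**Theorem 7.** Let $C_1=K$ be a unit clause.

a) Deciding whether a given exact absorption is most general is coNP-complete. For linear $K$ it takes polynomial time.

b) Deciding whether there is an exact absorption $X$ with $|X|\le k$ is NP-complete, even for linear $K$ and ground $C$.

c) Unless P = NP, the clauses which are exact absorptions for two inputs $(C,K)$ and $(C',K')$ at once, with both principal frames of size at most $k$, cannot be listed with delay polynomial in the input size and $k$.

*Proof.* Exactness can be tested in polynomial time: compute the mgu in shared form, and unfold the resolvent only up to size $|C|$. Generalizing does not increase size, so problem (a) is in coNP. The clause $C\vee{\sim}K$ is exact, so only $k<|C|+|K|$ matters in (b), and that problem is in NP.

For hardness we use set splitting, which is NP-complete (Garey & Johnson, 1979, problem SP4). We are given non-empty sets $e_1,\ldots,e_n\subseteq\{1,\ldots,m\}$ with $n\ge1$. A *cover* is a subset of $\{1,\ldots,m\}$ which meets every $e_j$, and the question is whether two disjoint covers exist. Let $t=f(a,\ldots,a)$ and $s_i=f(s_{i1},\ldots,s_{in})$, where $s_{ij}=a$ if $i\in e_j$, and otherwise $s_{ij}$ is a variable of its own. The most general common instance of the $s_i$ with $i\in I$ is $t$ iff $I$ is a cover.

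For (a), take $C=Q(t,\ldots,t)$ with $m$ arguments, and
$$K=P(s_1,\ldots,s_m,s_1,\ldots,s_m),\qquad Y=Q(u_1,\ldots,u_m)\vee{\sim}P(w,\ldots,w,u_1,\ldots,u_m).$$
Then $Y$ is exact. Its generalizations arise by splitting variables. Splitting some $u_i$ leaves a variable in the resolvent. Splitting only $w$ divides $\{1,\ldots,m\}$ into classes, and the $i$-th argument of the resolvent is $t$ iff the class of $i$ is a cover. So $Y$ has an exact proper generalization iff two disjoint covers exist.

For (c), add $C'=Q(b_1,\ldots,b_m)$ and $K'=P(b,\ldots,b,b_1,\ldots,b_m)$, with distinct constants. An absorption for this input generalizes $C'\vee{\sim}K'$. If it is also an absorption for $(C,K)$, none of its arguments is a constant, so it generalizes $Y$. Conversely, a generalization of $Y$ which splits no $u_i$ is exact for $(C',K')$. So the common solutions are the exact generalizations of $Y$ found above. Their principal frames are $C\vee P(t,\ldots,t)$ and $C'\vee K'$, which have polynomial size. Waiting for a second output would decide set splitting.

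For (b), take $k=m+6$, $C=Q(h(t,b),h(t,c))$ and
$$K=P(h(s_1,z_1),\ldots,h(s_m,z_m),h(z,b),h(z',c)).$$
An exact absorption of size at most $k$ has no compound arguments, and a constant argument would clash with $h$. So it has the form $Q(w,w')\vee{\sim}P(v_1,\ldots,v_{m+2})$, with variables as arguments and $w\ne w'$. By (†), the disjoint sets $\{i\le m:v_i=w\}$ and $\{i\le m:v_i=w'\}$ are covers. Conversely, two disjoint covers give such an exact absorption, with $v_{m+1}=w$, $v_{m+2}=w'$ and fresh variables outside the covers.

It remains to decide (a) for linear $K$. Let $Y$ be exact and not most general. We show that one contraction or one leaf change gives an exact proper generalization, so that polynomially many tests suffice. By monotonicity there is an exact $Z=D\vee{\sim}L$ from which $Y$ arises by one elementary substitution. If it is $\{z/f(w_1,\ldots,w_r)\}$ with $r\ge1$, then $Z$ is a contraction of $Y$.

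If it is $\{z/a\}$ for a constant $a$, then $z$ occurs in $L$. Otherwise the resolvent of $Z$ would have a variable where $C$ has $a$. Put a fresh variable in $Y$ at one position of $z$ in $L$. By (†) the resolvent does not change.

If it is $\{z/w\}$, we may assume by symmetry that $w$ occurs in $D$ if $z$ does. Again $z$ occurs in $L$. Otherwise both would occur in $D$ and have different images under the mgu, at positions where $C$ has equal terms. Let $Z'>Y$ result from $Y$ by putting a fresh variable at one position of $z$ in $L$. Among the variables of $Y$, only $w$ can lose an active occurrence, and it keeps all those which it has in $Z$. If $w$ does not occur in $D$, the resolvent does not change. If it does, its images under the mgus for $Z$ and $Y$ are variants of the same subterm of $C$, and its image for $Z'$ lies between them. So $Z'$ is exact by (†). ∎

### 4.5 Related work

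The closest work is that of Nienhuys-Cheng and Flach (1991). Term partitions and their order are theirs, and our theorem 1 uses their theorems 4 and 5. Nienhuys-Cheng (1991a) studies this order further for a single clause. Nienhuys-Cheng (1991b) treats the V- and W-operators for clauses as sets and as disjunctions. Absorption with non-unit clauses is considered by Muggleton (1990) and by Rouveirol and Puget (1990), and Bioch and van der Laag (1991) improve absorption on flattened clauses. So neither non-unit clauses nor sets are new as settings. Later, Tamaddoni-Nezhad and Muggleton (2009) analysed the lattice and the refinement operators of the space bounded by one bottom clause, where exactness of a resolvent is not required. To our knowledge, earlier work contains neither the criterion of theorem 2, nor a delay bound for exact absorption, nor the results of section 4.4.

Several of our tools are standard. Lemma 1 is a version, in terms of positions, of the description of unification by equivalence relations (Huet, 1976; Paterson & Wegman, 1978), and principal frames are an application of most general unifiers. The measure $\omega$ plays the role of the size function of Reynolds (1970). Listing by means of a parent function is the reverse search of Avis and Fukuda (1996). Ordering the output with a priority queue follows Johnson, Yannakakis and Papadimitriou (1988). The connection between orbits and graph isomorphism is classical (Mathon, 1979). What makes these listing methods applicable here is the sideways step of lemma 2.

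## 5. Conclusions

For clauses as sequences and an arbitrary clause $C_1$, principal pairs describe the generality order on all absorptions, and links decide when an absorption determines its substitution and when it is exact. Over a finite signature, the exact absorptions with a bounded frame can be listed in order of generality, without repetition and with polynomial delay. Bounding the absorption itself, or adding a second example, rules out such a delay unless P = NP. We leave open whether the ordered listing is possible with polynomial delay and polynomial space together, and what can be achieved when absorptions are identified up to θ-subsumption.
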